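# Sharp Regret Bounds for Constant-Step REINFORCE in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the worst-case asymptotic regret of REINFORCE when its step size is tuned to the episode budget $K$ and then held fixed. With $S$ states, $A$ actions, horizon $H\ge2$ and gap $\Delta$, this regret has order

$$\frac{SA}{\Delta}\cdot\frac{\log^2K}{\log^{\circ H}K},$$

where $\log^{\circ H}$ is the $H$-fold iterated logarithm. The previous guarantee was $C_{\mathcal M}\log^2K$, with a coefficient that is a tower of exponentials in $H$. Our upper bound confines the tower to a lower-order term and allows random rewards and tied optimal actions. Our lower bound covers every constant step size. When optimal actions are unique, we also find the exact leading term for a wide range of steps $\eta$: each state reached by the optimal policy contributes $(1-1/A)\log K/\eta$.

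## 1 Introduction

The step size of REINFORCE (Williams, 1992) plays two roles. It sets how quickly poor actions are abandoned, and therefore how often the states behind those actions are explored. Robertson et al. (2025) proved that any constant step gives almost sure convergence to the optimal value in finite-horizon tabular MDPs.

Anonymous (2026) quantified the cost of this convergence. For deterministic rewards and $\eta\le\bar\eta/\log K$, their Theorem 3.1 gives expected regret $O_{\mathcal M}(\log K/\eta)$, and hence $O_{\mathcal M}(\log^2K)$ at the largest step. Both $1/\bar\eta$ and the regret coefficient are towers of exponentials. They also prove that the initial delay can be a tower. This leaves a question:

> *What is the least regret attainable with a constant step, and must the tower multiply its leading term?*

**Challenge.** The earlier analysis follows a mean flow and then divides by the smallest probability ever assigned to optimal actions. That probability can be extremely small, so both steps introduce towers. A sharp analysis must let optimal actions become rare and pay for their recovery only once.

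**Contribution 1: Regret Control without a Probability Floor.** We charge the loss of each episode to its first suboptimal action. Regret is then bounded by the drift of an unweighted potential plus an error that is quadratic in the suboptimal-action probabilities.

**Contribution 2: Pathwise Recovery.** We bound the total quadratic error directly along the sampled iterates. The estimate allows deviations that grow with $K$, which permits steps much larger than $1/\log K$.

**Contribution 3: A Lower Bound for Every Constant Step.** On one fixed MDP, exceeding our step size by a universal factor causes polynomial regret. Smaller steps cannot improve our rate.

| | Anonymous (2026) | This paper |
|---|---|---|
| Largest certified step | $1/(\text{tower}\cdot\log K)$ | $\Delta\log^{\circ H}K/(64A\log K)$ |
| Leading coefficient of $\log K/\eta$ | tower | less than $S$ |
| Tuned regret | $\text{tower}\cdot\log^2K$ | $(64SA/\Delta)\log^2K/\log^{\circ H}K$ |
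| Tuning from $K$ alone | $O_{\mathcal M,\varepsilon}(\log^{2+\varepsilon}K)$ | $o(\log^2K)$ |
| Rewards | deterministic | random |

The table describes a fixed instance and large $K$. Sections 2–5 give the setting, results and techniques. Appendices A–C contain the proofs, and Appendices D and E cover related work and limitations.

## 2 Setting and Algorithm

### 2.1 MDP and Notation

The MDP $\mathcal M$ has horizon $H\ge2$, a set of $A\ge2$ actions, and disjoint stage sets $\mathcal S_1,\dots,\mathcal S_H$. Episodes start from a fixed distribution on $\mathcal S_1$. We discard unreachable states and let $S$ be the total number remaining. Given $(s,a)$, the reward and next state have a fixed joint law, with rewards in $[0,1]$ and transition kernel $P$. Let $p$ be the smallest positive transition probability.

Write $V^\pi,Q^\pi$ for the values of a Markov policy, $V^\star,Q^\star$ for the optimal values, and $d^\pi(s)$ for the probability of visiting $s$. The optimal and suboptimal action sets are $\mathcal A^\star(s)$ and $\mathcal B(s)$. We assume some $\mathcal B(s)$ is nonempty. Let $\Delta$ be the minimum of $1$ and all positive gaps $V^\star(s)-Q^\star(s,a)$. Set

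$$\beta^\pi(s)=\pi(\mathcal B(s)\mid s),\qquad e^\pi(s)=V^\star(s)-V^\pi(s),\qquad \mathcal R(\pi)=\mathbb E[e^\pi(s_1)].$$

The regret is $\mathrm{Reg}_K=\sum_{k\le K}\mathcal R(\pi_k)$.

By the performance-difference identity (Kakade & Langford, 2002), $e^\pi(s)$ is the expected sum of the gaps of the actions taken from $s$ onward. Omitting $\pi$, we obtain, for $s\in\mathcal S_h$,

$$e(s)\le H\,\mathbb E\Big[\sum_{h'\ge h}\beta(s_{h'})\Bigm|s_h=s\Big],\qquad d(s)e(s)\le\mathcal R,\qquad \frac{\mathcal R}{H}\le\sum_xd(x)\beta(x)\le\frac{\mathcal R}{\Delta}.\tag{1}$$

Call a policy *optimal* if it is supported on $\mathcal A^\star(s)$ at every state. Let $\mathcal S^\star$ contain the states reached with positive probability by some optimal policy. Let $\mathcal S_\star$ contain those reached with positive probability by every optimal policy. Define

$$I^\star=\sum_{s\in\mathcal S^\star}|\mathcal B(s)|,\qquad I_\star=\sum_{s\in\mathcal S_\star}|\mathcal B(s)|,\qquad\text{so that}\quad I_\star\le I^\star<SA.$$

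Finally, put

$$\Gamma=\frac{SAH}{\Delta p},\qquad T=\exp^{\circ H}(22A\log\Gamma),\qquad L_H(u)=\begin{cases}\log^{\circ H}u,&u\ge\exp^{\circ H}(1),\\1,&\text{otherwise.}\end{cases}$$

Since $S\ge H\ge2$ and $A\ge2$, we have $\Gamma\ge\max\{8,\,4A,\,4H,\,2SA,\,AH^2/\Delta,\,2AH/p\}$ and $T\ge\Gamma^{44}$.

### 2.2 REINFORCE

Start from $\theta_1=0$ and let $\pi_k(a\mid s)\propto e^{\theta_k(s,a)}$. Episode $k$ draws one trajectory $(s_{k,h},a_{k,h})_{h\le H}$, with returns-to-go $G_{k,h}$. At each visited state $s=s_{k,h}$, the update is

$$\theta_{k+1}(s,a)=\theta_k(s,a)+\eta\,G_{k,h}\big(\mathbf 1\{a_{k,h}=a\}-\pi_k(a\mid s)\big).\tag{2}$$

Other logits are unchanged. Given the past, the increment of $\theta(s,a)$ has mean $\eta\,d(s)\pi(a\mid s)(Q(s,a)-V(s))$, evaluated at $\pi_k$.

At a given state, define

$$X(a)=e^{-\theta(a)},\qquad Z=\sum_ae^{\theta(a)},\qquad\omega=1-\max_a\pi(a).$$

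The logits sum to zero, so $\prod_aX(a)=1$. It follows that

$$\pi(a)=\frac1{X(a)Z},\qquad A\le Z\le A\big(\max_aX(a)\big)^{A-1},\qquad\frac1Z=\Big(\prod_a\pi(a)\Big)^{1/A}\le\omega^{1-1/A}.\tag{3}$$

**Local time.** The index $k$ always counts episodes. When $s\in\mathcal S_h$ is fixed, the indices $i,j,m,n,N$ count visits to $s$. Thus $\theta_j,\pi_j,X_j,Z_j,\beta_j$ describe $s$ after $j\ge0$ visits, and $Q_j,V_j$ are its values under the policy used at visit $j+1$. Statements in local time refer to visits that occur. We write

$$\bar H=H-h+1,\qquad c_j=\eta/Z_j,\qquad W_n=1+2\bar H\sum_{j<n}c_j.$$

## 3 Main Results

### 3.1 Regret Bound

We call a step *certified* for a budget $K\ge2$ if

$$0<\eta\le\min\left\{\eta_0,\ \frac{\Delta L_H(K)}{64A\log K}\right\},\qquad\eta_0:=\frac{\Delta}{32AH^2}.\tag{4}$$

This range contains the one in Anonymous (2026), whose equations (B.11), (C.2) and (C.5) imply $\bar\eta\le\Delta\log2/(64AH^2)$.

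**Theorem 3.1 (Regret bound).** *For every MDP of Section 2, every $K\ge2$ and every certified step,*

$$\mathbb E[\mathrm{Reg}_K]\le\frac{I^\star}{\eta}\min\left\{\log K,\ \frac{\log K}{A}+\log\frac{\log^2K}{\eta}\right\}+\frac{2H^2T}{\eta}.$$

### 3.2 Instance Dependence and Certified Step Selection

When $\log(1/\eta)=o(\log K)$, the leading coefficient of $\log K/\eta$ is $I^\star/A<S$. It involves neither the size of the gaps nor the size of the transition probabilities. The following corollaries follow by substitution.

**Corollary 3.2 (Largest certified step).** *With the largest step in (4), as $K\to\infty$,*

$$\mathbb E[\mathrm{Reg}_K]\le\frac{64I^\star}{\Delta}\cdot\frac{\log^2K}{L_H(K)}+O_{\mathcal M}(\log K\log\log K).$$

**Corollary 3.3 (Budget-based step selection).** *Let $\eta=\phi(K)/\log K$, where $1\le\phi(K)=o(L_H(K))$. This step is certified for all large $K$, and*

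$$\mathbb E[\mathrm{Reg}_K]\le\Big(\frac{I^\star}{A}+o(1)\Big)\frac{\log^2K}{\phi(K)}.$$

For example, take $\phi(K)=\log^*K$, the number of logarithms needed to bring $K$ down to at most one. This choice uses only the budget and gives $o(\log^2K)$ regret on every instance.

## 4 Main Techniques

### 4.1 An Unweighted Potential for Regret Control

For a set of states $\mathcal U$, consider the potential $\sum_{s\in\mathcal U}\sum_{b\in\mathcal B(s)}\log X(s,b)$. Its conditional expected increment is $\eta\mathcal D_{\mathcal U}(\pi_k)$, where

$$\mathcal D_{\mathcal U}(\pi)=\sum_{s\in\mathcal U}d^\pi(s)\sum_{b\in\mathcal B(s)}\pi(b\mid s)\big(V^\pi(s)-Q^\pi(s,b)\big).$$

Define the quadratic error $\sigma(\pi)=\sum_sd^\pi(s)\beta^\pi(s)^2$.

**Lemma 4.1 (Drift of the potential).** *There is an instance constant $C_{\mathcal M}$ such that every policy satisfies*

$$\mathcal D_{\mathcal S_\star}(\pi)-C_{\mathcal M}\sigma(\pi)\le\mathcal R(\pi)\le\mathcal D_{\mathcal S^\star}(\pi)+H^2\sigma(\pi).$$

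### 4.2 Pathwise Visitation and Control of the Quadratic Error

Anonymous (2026, Lemma D.4) bounds cumulative action use along the mean flow. Because returns are nonnegative, a similar bound holds on every sample path.

**Lemma 4.2 (Pathwise visitation).** *If $\eta H\le1$, then for every state, action $a$ and visit count $n$,*

$$X_n(a)\le W_n,\qquad(1+\eta n)^{1/A}\le W_n\le1+H\eta n,\qquad\eta\sum_{j<n}\pi_j(a)\ge\frac{\log(1+\eta n)}{2AH}.$$

*Proof.* One visit lowers $\theta(a)$ by at most $\eta\bar H\pi_j(a)$. Since $e^x\le1+2x$ on $[0,1]$, (3) gives $X_{j+1}(a)\le X_j(a)+2\bar Hc_j$. Hence $X_n(a)\le W_n$. The bound $Z_j\ge2$ gives $W_n\le1+H\eta n$.

By convexity and (3),

$$W_{j+1}^A-W_j^A\ge2\bar Hc_j\,AW_j^{A-1}\ge2\bar Hc_jZ_j\ge\eta,$$

which proves the lower bound on $W_n$. Finally,

$$\eta\pi_j(a)=\frac{c_j}{X_j(a)}\ge\frac{W_{j+1}-W_j}{2\bar HW_j}\ge\frac1{2H}\log\frac{W_{j+1}}{W_j}.$$

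Summing proves the last claim. ∎

Let $\Xi_K=\sum_{k\le K}\sum_h\beta^{\pi_k}(s_{k,h})^2$, so that $\mathbb E[\Xi_K]=\mathbb E\sum_{k\le K}\sigma(\pi_k)$. Continuing the run forever defines $\Xi_\infty$.

**Lemma 4.3 (Total quadratic error).** *For $0<\eta\le\eta_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\eta\,\Xi_\infty\le\exp^{\circ H}\Big(11A\log\Gamma+\frac{16A\eta}{\Delta}\log\frac1\delta\Big).\tag{5}$$

*For every certified step, $\eta\,\mathbb E[\Xi_K]\le T+1$.*

**Proof sketch of Theorem 3.1.** Summing Lemma 4.1 and applying Lemma 4.3 bounds $\eta\,\mathbb E[\mathrm{Reg}_K]$ by the expected final potential plus $H^2(T+1)$. By Lemma 4.2, each of the $I^\star$ terms of that potential is at most $\log K$. To gain the factor $1/A$, we show that the cumulative probability of playing a non-leading action is small, even when optimal actions are tied. The last inequality in (3) then limits $W$ to about $K^{1/A}$. Appendix A gives the details.

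## 5 Lower Bounds and the Scope of the Regret Guarantee

Our first lower bound applies to each instance separately.

**Theorem 5.1 (Leading coefficient).** *Fix an MDP and certified steps $\eta_K$ with $\log(1/\eta_K)=o(\log K)$. Then*

$$\frac{I_\star}{A}-o(1)\le\frac{\eta_K\,\mathbb E[\mathrm{Reg}_K]}{\log K}\le\frac{I^\star}{A}+o(1).$$

*If the optimal action is unique at every state of $\mathcal S^\star$, the middle expression converges to $(1-1/A)|\mathcal S^\star|$.*

The second shows that no other constant step improves Corollary 3.2 in the worst case.

**Theorem 5.2 (Lower bound for all constant steps).** *Let $H,A\ge2$, $S\ge4H$ and $0<\Delta\le1/4$. There is an MDP with these parameters, and with deterministic rewards and transitions, such that*

$$\liminf_{K\to\infty}\ \frac{L_H(K)}{\log^2K}\ \inf_{\eta>0}\mathbb E[\mathrm{Reg}_K]\ \ge\ \frac{SA}{352\,\Delta}.$$

*Moreover, for all large $K$, every step $\eta\ge44\Delta L_H(K)/(A\log K)$ gives $\mathbb E[\mathrm{Reg}_K]\ge\Delta\sqrt K/(8A)$.*

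Corollary 3.2 bounds the corresponding limit superior by $64SA/\Delta$ on every instance. The dependence on $S$, $A$, $\Delta$, $H$ and $K$ therefore matches.

The following intuition, made rigorous in Appendix C, explains the iterated logarithm. Measure sample counts in units of $1/\eta$. An action that looks suboptimal receives only logarithmically many of the visits to its state. After $H$ such actions, about $L_H(K)/(A\Delta\eta)$ samples remain. Reliably detecting that the last action is optimal requires order $\log K/\Delta^2$ samples. Equating these quantities gives the step in (4).

## 6 Conclusion

With optimal constant-step tuning, the worst-case asymptotic regret of REINFORCE has order $(SA/\Delta)\log^2K/\log^{\circ H}K$. The tower-sized delay contributes only a lower-order term. The leading term is governed by the suboptimal actions at optimally reachable states, while the largest safe step is governed by exploration away from those states.

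## A Proof of the Regret Bound

### A.1 Proof of Lemma 4.1

Fix $\pi$. Let $\tilde d(s)\le d(s)$ be the probability of reaching $s$ using only optimal actions. It vanishes outside $\mathcal S^\star$. Put

$$f(s)=\sum_{b\in\mathcal B(s)}\pi(b\mid s)\big(V^\star(s)-Q^\pi(s,b)\big)\in[0,H\beta(s)].$$

The Bellman equations give

$$e(s)=f(s)+\sum_{o\in\mathcal A^\star(s)}\pi(o\mid s)\sum_xP(x\mid s,o)e(x).$$

Unrolling this recursion, and using the definition of $\mathcal D_{\mathcal U}$, yields

$$\mathcal R=\sum_{s\in\mathcal S^\star}\tilde d(s)f(s),\qquad\mathcal D_{\mathcal U}=\sum_{s\in\mathcal U}d(s)\big(f(s)-\beta(s)e(s)\big).$$

For the upper bound, (1) and Cauchy–Schwarz give

$$\mathcal R-\mathcal D_{\mathcal S^\star}\le\sum_sd(s)\beta(s)e(s)\le H\,\mathbb E\Big[\Big(\sum_h\beta(s_h)\Big)^2\Big]\le H^2\sigma.$$

For the lower bound, let $d_{\min}$ be the minimum of $d^{\pi'}(s)$ over optimal $\pi'$ and $s\in\mathcal S_\star$. It is positive by compactness. Moving the suboptimal mass of $\pi$ to optimal actions produces an optimal policy. Couple the two policies until $\pi$ first acts suboptimally. By (1), this happens with probability at most $\mathcal R/\Delta$. Thus, for $s\in\mathcal S_\star$,

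$$d(s)\ge d_{\min}-\mathcal R/\Delta,\qquad d(s)-\tilde d(s)\le\mathcal R/\Delta.\tag{A.1}$$

In particular, $d_{\min}\beta(s)\le d(s)\beta(s)+\mathcal R/\Delta\le2\mathcal R/\Delta$. Therefore

$$\mathcal D_{\mathcal S_\star}\le\mathcal R+\sum_{s\in\mathcal S_\star}\big(d(s)-\tilde d(s)\big)H\beta(s)\le\mathcal R+\frac{2SH}{d_{\min}\Delta^2}\mathcal R^2.$$

Finally, $\mathcal R^2\le H^3\sigma$ by (1), Cauchy–Schwarz and $\sum_sd(s)=H$. ∎

### A.2 Proof of Theorem 3.1

**Telescoping.** Write $\Theta=\eta\,\mathbb E[\mathrm{Reg}_K]$. Lemmas 4.1 and 4.3 give

$$\Theta\le\sum_{s\in\mathcal S^\star}\sum_{b\in\mathcal B(s)}\mathbb E[\log X_{K+1}(s,b)]+H^2(T+1).\tag{A.2}$$

For $k\le K+1$, Lemma 4.2 gives $X_k(s,a)\le1+H\eta K\le K$. This proves the first branch of the minimum, and it implies $\Theta\le4H^2T\log K$. Since the logits sum to zero, it also gives

$$\|\theta_k(s,\cdot)\|_\infty\le A\log K,\qquad\|\theta_k(s,\cdot)\|_1\le2A\log K.\tag{A.3}$$

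**Use of non-leading actions.** Fix $s$ with $\mathcal B(s)\ne\varnothing$, so that $V^\star(s)\ge\Delta$. Let $\eta\hat g_k$ be the update of its logit vector in episode $k$. Let $\mathbb E_k$ denote expectation given the earlier episodes, and evaluate $d,e,Q,V,\omega$ at $s$ under $\pi_k$.

Choose a most probable action $\hat a$. Every other action has probability at most $1/2$. Also, $Q(a)^2\ge\Delta^2-2H(V^\star(s)-Q(a))$. Jensen's inequality and (1) therefore give

$$\mathbb E_k\|\hat g_k\|_2^2\ge\frac d4\sum_{a\ne\hat a}\pi(a)Q(a)^2\ge\frac{\Delta^2}{4}d\,\omega-\frac H2\mathcal R(\pi_k).$$

The mean update satisfies

$$\|\mathbb E_k\hat g_k\|_1=d\sum_a\pi(a)|Q(a)-V|\le2de\le2\mathcal R(\pi_k).$$

Set $\Omega=\mathbb E\sum_{k\le K}d^{\pi_k}(s)\omega_k(s)$. At state $s$, sum the identity

$$\eta^2\|\hat g_k\|_2^2=\|\theta_{k+1}\|_2^2-\|\theta_k\|_2^2-2\eta\langle\theta_k,\hat g_k\rangle.$$

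Taking expectations and using (A.3), we obtain

$$\frac{\eta^2\Delta^2}{4}\Omega\le2A^2\log^2K+\Big(4A\log K+\frac{\eta H}{2}\Big)\Theta\le21AH^2T\log^2K.$$

Hence $\Omega\le\bar\Omega:=84AH^2T\log^2K/(\eta\Delta)^2$, and $\bar\Omega\ge1$.

**Growth of the potential.** Lemma 4.2, (3) and Hölder's inequality give

$$\mathbb E[X_{K+1}(s,b)]\le1+2H\eta\,\mathbb E\sum_{k\le K}d^{\pi_k}(s)\omega_k(s)^{1-1/A}\le1+2H\eta K^{1/A}\bar\Omega\le T^2K^{1/A}\frac{\log^2K}{\eta}.$$

Apply Jensen's inequality in (A.2). Since $2I^\star\log T\le\Gamma\log T\le T$ and $H^2(T+1)+T\le2H^2T$, the second branch follows. ∎

## B Proof of the Quadratic Error Bound

Throughout this appendix, $\eta\le\eta_0$. Set

$$\ell=\log(\Gamma^2/\delta),\qquad y=A\eta\ell/\Delta.$$

Call a state *ready* if $\beta(s)\le\Delta/(8H^2)$.

We use two elementary facts. Ville's inequality says that a nonnegative supermartingale starting at one ever exceeds $e^x$ with probability at most $e^{-x}$. Also, if $0=t_0\le t_1\le\cdots$ has increments at most $1/2$ and $0<\kappa\le1$, comparison with an integral gives

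$$\sum_j(t_{j+1}-t_j)e^{-\kappa t_j}\le2/\kappa.\tag{B.1}$$

### B.1 The Good Event

For a fixed state and action set $C$, write $\theta_j(C)=\sum_{a\in C}\theta_j(a)$ and

$$g_j(C)=\sum_{a\in C}\pi_j(a)(Q_j(a)-V_j),\qquad v_j(C)=\pi_j(C)(1-\pi_j(C)),$$

$$\lambda_i=\frac{4\bar H^2\eta}{\Delta}\big(\ell+2\log(i+1)\big).$$

**Lemma B.1.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold at every state $s$.*

*(a) For $C=\mathcal B(s)$ or $C=\{b\}\subseteq\mathcal B(s)$, and all $0\le i\le n$,*

$$\theta_n(C)-\theta_i(C)\le\eta\sum_{j=i}^{n-1}\Big(g_j(C)+\frac\Delta4v_j(C)\Big)+\lambda_i.$$

*(b) For every child $x$ of $s$ and every $n$, the first $n$ visits to $s$ produce at least $p\log(1+\eta n)/(4AH\eta)-\ell$ visits to $x$.*

*Proof.* Condition on the past and on arrival at $s$. The variable $Y=G(\mathbf 1\{a\in C\}-\pi_j(C))$ has mean $g_j(C)$ and second moment at most $\bar H^2v_j(C)$. For $\xi=\Delta/(4\bar H^2)$ we have $|\xi Y|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$,

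$$\mathbb E[e^{\xi Y}]\le\exp\big(\xi(g_j(C)+\Delta v_j(C)/4)\big).$$

By Ville's inequality, (a) fails for a given $(s,C,i)$ with probability at most $e^{-\ell}/(i+1)^2$.

An indicator $I$ with conditional mean $q$ satisfies $\mathbb E[e^{q/2-I}]\le1$. Hence, except with probability $e^{-\ell}$, the number of transitions from $s$ to $x$ is at least

$$\frac12\sum_{j<n}\sum_a\pi_j(a)P(x\mid s,a)-\ell$$

for all $n$. Some action has $P(x\mid s,a)\ge p$, so Lemma 4.2 gives (b).

The total failure probability is at most $(2SA+S^2)e^{-\ell}\le\delta$. ∎

### B.2 Recovery at One State

**Lemma B.2.** *Work on $\mathcal G$ and fix a state with $\mathcal B\ne\varnothing$. Suppose that $Q_j(o)-Q_j(b)\ge3\Delta/4$ for all $j\ge m$, $o\in\mathcal A^\star$ and $b\in\mathcal B$. Let the integer $N$ satisfy*

$$\eta N\ge\Gamma^{8A-1}(1+H\eta m)^{2A}e^{16\bar H^2y}.\tag{B.2}$$

*Then $N\ge m$, and for all $n\ge N$ and $b\in\mathcal B$,*

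$$X_n(b)\ge\frac{\Delta}{8H}e^{-\lambda_n}W_n\ge\frac{8H^2}{\Delta}e^{\lambda_n}.\tag{B.3}$$

*In particular, the state is ready for all $n\ge N$. Moreover, $\eta\sum_{n\ge N}\beta_n^2\le A$.*

*Proof.* The inequality $N\ge m$ is immediate from (B.2).

**Step 1: the sum $\sum_jc_j\beta_j$ is bounded.** For $j\ge m$,

$$g_j(\mathcal B)=-\sum_{o,b}\pi_j(o)\pi_j(b)\big(Q_j(o)-Q_j(b)\big)\le-\frac{3\Delta}{4}v_j(\mathcal B).$$

Let $t_n=\eta\sum_{j=m}^{n-1}v_j(\mathcal B)$ and $\nu=|\mathcal A^\star|$. Lemma B.1(a), the zero-sum property and $X_m\le W_m$ give

$$\theta_n(\mathcal A^\star)\ge-\nu\log W_m+\Delta t_n/2-\lambda_m.$$

By the arithmetic–geometric mean inequality,

$$Z_n(1-\beta_n)=\sum_oe^{\theta_n(o)}\ge\nu W_m^{-1}e^{-\lambda_m}e^{\Delta t_n/(2\nu)}.$$

Since $c_j\beta_j=(t_{j+1}-t_j)/(Z_j(1-\beta_j))$, inequality (B.1) yields

$$\sum_{j\ge m}c_j\beta_j\le\frac4\Delta W_me^{\lambda_m}.\tag{B.4}$$

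**Step 2: each suboptimal inverse coordinate grows.** Fix $b$ and write $X_j=X_j(b)$. For $j\ge m$,

$$V_j-Q_j(b)\ge\tfrac34\Delta(1-\beta_j)-\bar H\beta_j\ge\tfrac34\Delta-2\bar H\beta_j.$$

Put $F_j=c_j(\Delta/2-2\bar H\beta_j)$. Lemma B.1(a) gives

$$\log X_n-\log X_i\ge\sum_{j=i}^{n-1}\frac{F_j}{X_j}-\lambda_i\qquad(m\le i\le n).\tag{B.5}$$

We remove the downward fluctuations by reflection at a running maximum. Define

$$M_n=\log X_n-\sum_{j=m}^{n-1}\frac{F_j}{X_j},\qquad\widetilde X_n=X_n\exp\Big(\max_{m\le i\le n}M_i-M_n\Big).$$

By (B.5), $X_n\le\widetilde X_n\le e^{\lambda_n}X_n$. The running maximum is nondecreasing, so for $m\le j<n$,

$$\widetilde X_{j+1}\ge\widetilde X_je^{F_j/X_j}\ge\widetilde X_j+\frac{\widetilde X_j}{X_j}F_j\ge\widetilde X_j+\frac\Delta2c_j-2\bar He^{\lambda_n}c_j\beta_j.$$

Summing and using (B.4), we get

$$X_n\ge\frac{\Delta}{4H}e^{-\lambda_n}(W_n-W_m)-\frac{8H}{\Delta}W_me^{\lambda_m}\ge\frac{\Delta}{4H}e^{-\lambda_n}W_n-\frac{9H}{\Delta}e^{\lambda_n}W_m.\tag{B.6}$$

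**Step 3: the first term dominates.** Bernoulli's inequality and $1/\eta_0\le\Gamma^3$ give

$$e^{4A\lambda_n}\le e^{16\bar H^2y}(1+n)^{\eta/\eta_0}\le e^{16\bar H^2y}\,\Gamma^3(1+\eta n).$$

For $n\ge N$, use (B.2), the bound $6A+3\le8A-1$, and Lemma 4.2 to obtain

$$\big(\Gamma^3W_me^{2\lambda_n}\big)^{2A}\le(1+\eta n)^2\le W_n^{2A}.$$

Thus $W_n\ge\Gamma^3W_me^{2\lambda_n}$. Since $\Gamma^3\ge64H^3/\Delta^2\ge128H^2/\Delta^2$, substitution in (B.6) proves (B.3). Readiness follows from $\pi_n(b)\le1/(AX_n(b))$.

**Step 4: the squares are summable.** For $j\ge N$, readiness gives $F_j\ge c_j\Delta/4$. Let $t'_n=\eta\sum_{j=N}^{n-1}\pi_j(b)$. Applying (B.5) with $i=N$, and (B.3) at $N$, gives

$$\pi_n(b)\le\frac{\Delta}{8AH^2}e^{-\Delta t'_n/4}.$$

By (B.1), $\eta\sum_{n\ge N}\pi_n(b)^2\le1/(AH^2)$. The inequality $\beta_n^2\le A\sum_b\pi_n(b)^2$ completes the proof. ∎

### B.3 Backward Schedule

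Set $m_H=0$. Given $m_h$, let $N_h$ be the least integer satisfying (B.2) at stage $h$. For $h<H$, put

$$m_h=\Big\lceil\eta^{-1}\exp\big(4AH\eta(N_{h+1}+\ell)/p\big)\Big\rceil.$$

We claim that on $\mathcal G$, once $s\in\mathcal S_h$ has had $N_h$ visits, it and all its descendants are ready in every later episode.

At stage $H$, the action values are the fixed mean rewards, so Lemma B.2 applies with $m=0$. States with $\mathcal B=\varnothing$ are always ready.

Suppose $h<H$ and the claim holds at stage $h+1$. By Lemma B.1(b), after $m_h$ visits to $s$, each child has had at least $N_{h+1}$ visits. All proper descendants of $s$ are then permanently ready. By (1), each child has value error at most $\Delta/8$. Hence, for $j\ge m_h$,

$$Q_j(o)\ge V^\star(s)-\Delta/8,\qquad Q_j(b)\le V^\star(s)-\Delta.$$

Lemma B.2 applies with $m=m_h$ and proves the claim.

To bound the schedule, define

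$$z=8A\log\Gamma+16y,\qquad U_H=e^z,\qquad U_h=\exp(\Gamma^3U_{h+1}).$$

We show that $\eta N_h\le U_h$. Rounding in (B.2) costs at most a factor $\Gamma$, which settles $h=H$, where $\bar H=1$.

For the induction step, $\eta\ell\le z\le U_{h+1}$ and $4AH/p\le2\Gamma$ give $1+H\eta m_h\le\Gamma e^{4\Gamma U_{h+1}}$. Consequently,

$$\log(\eta N_h)\le10A\log\Gamma+16H^2y+8A\Gamma U_{h+1}\le(H^2+1+2\Gamma^2)U_{h+1}\le\Gamma^3U_{h+1}.$$

### B.4 Proof of Lemma 4.3

On $\mathcal G$, summing Lemma B.2 over states gives $\eta\,\Xi_\infty\le S(U_1+A)\le2\Gamma^3U_1$. The recursion implies $2\Gamma^3U_h\le\exp(2\Gamma^3U_{h+1})$, so

$$2\Gamma^3U_1\le\exp^{\circ H}\big(z+\log(2\Gamma^3)\big).$$

Because $\eta\le\eta_0$, we have $16y\le\frac14\log\Gamma+(16A\eta/\Delta)\log(1/\delta)$. Also $\log(2\Gamma^3)\le4\log\Gamma$. These bounds prove (5).

Now suppose the step is certified. Always $\eta\,\Xi_K\le\eta HK\le K$, so we may assume $K>T$. For $u\in[T,K]$, we have $11A\log\Gamma\le L_H(u)/2$. Thus (5) gives

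$$\mathbb P(\eta\,\Xi_K>u)\le\exp\Big(-\frac{\Delta L_H(u)}{32A\eta}\Big)\le\exp\Big(-2\log K\,\frac{L_H(u)}{L_H(K)}\Big).$$

On $[T,\infty)$, the ratio $L_H(u)/\log u$ is decreasing. Indeed, it is the product of the factors $(\log x)/x$ at $x=\log^{\circ i}u\ge e$, for $1\le i<H$. The last probability is therefore at most $u^{-2}$. Integration gives $\eta\,\mathbb E[\Xi_K]\le T+1$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

The upper bound follows from Theorem 3.1. Write $\eta=\eta_K$. Lemmas 4.1 and 4.3 give

$$\eta\,\mathbb E[\mathrm{Reg}_K]\ge\sum_{s\in\mathcal S_\star}\sum_{b\in\mathcal B(s)}\mathbb E[\log X_{K+1}(s,b)]-O_{\mathcal M}(1).$$

Fix one pair $(s,b)$ and $\delta\in(0,1)$. Let $n$ be the number of visits to $s$ in $K$ episodes. By (A.1),

$$\sum_{k\le K}d^{\pi_k}(s)\ge d_{\min}K-\mathrm{Reg}_K/\Delta.$$

The difference between $n$ and this sum is a martingale with variance at most $K$. Theorem 3.1 gives $\mathbb E[\mathrm{Reg}_K]=o(K)$. Hence $\mathbb P(n\ge d_{\min}K/2)\to1$.

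For fixed $\delta$, the quantities $\eta N_h\le U_1$ stay bounded, while $\eta K\to\infty$. For large $K$, on $\mathcal G\cap\{n\ge d_{\min}K/2\}$, (B.3) and Lemma 4.2 therefore give

$$\log X_{K+1}(s,b)\ge\frac1A\log\Big(1+\frac{\eta d_{\min}K}{2}\Big)-\lambda_K-\log\frac{8H}{\Delta}=\Big(\frac1A-o(1)\Big)\log K.$$

Here $\lambda_K=o(\log K)$ because certified steps tend to zero. Outside this event, (A.3) gives $\log X_{K+1}(s,b)\ge-A\log K$. Thus

$$\liminf_{K\to\infty}\frac{\mathbb E[\log X_{K+1}(s,b)]}{\log K}\ge\frac{1-\delta}{A}-A\delta.$$

Let $\delta\to0$ and sum over pairs. Under uniqueness, $\mathcal S_\star=\mathcal S^\star$ and each of these states has $A-1$ suboptimal actions. ∎

### C.2 The Instance for Theorem 5.2

Put $\gamma=\Delta/H$, $r_h=1-\Delta-(h-1)\gamma$ and $J=S-2H+1>S/2$. There are three kinds of states.

- **Null states.** Each stage $2,\dots,H$ has one. All its actions pay zero and lead to the next null state, if any.
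- **Side states.** Stage one has $J$. One action pays one and the others pay zero. All lead to the null state.
- **Chain states $x_1,\dots,x_H$.** Action *stop* pays $r_h$. Action *go* pays zero and leads to $x_{h+1}$ when $h<H$, and pays one when $h=H$. Any other action pays zero. For $h<H$, all actions except *go* lead to the next null state.

An episode starts at $x_1$ with probability $1/2$, and otherwise at a uniformly chosen side state. Returns lie in $[0,1]$, every $r_h$ is at least $1/2$, and $V^\star(x_h)=1$. The smallest positive gap is $1-r_1=\Delta$.

Define

$$\eta^\dagger=\frac{44\Delta L_H(K)}{A\log K},\qquad E=\big\{\pi_k(\text{stop}\mid x_1)\ge1/A\text{ for all }k\le K\big\}.$$

On $E$, the regret is at least $\Delta K/(2A)$. Below, all $O(\cdot)$ and $o(\cdot)$ terms concern this fixed instance and are uniform over the stated range of $\eta$.

### C.3 Small Steps

Let $\eta\le1/2$. At a side state, the suboptimal logits remain equal. The odds $w=(1-\beta)/\beta$ start at no more than one. A visit multiplies them by at most $e^{2\eta\beta}\le1+4\eta\beta$, so it adds at most $4\eta$. After $j$ visits, $\beta\ge1/(2+4\eta j)$.

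The expected number of visits before episode $k$ is $(k-1)/(2J)$. Jensen's inequality gives

$$\mathbb E[\mathrm{Reg}_K]\ge\sum_{k=1}^K\frac{1}{4(1+\eta(k-1)/J)}\ge\frac{J}{4\eta}\log\Big(1+\frac{\eta K}{J}\Big).$$

The right side decreases in $\eta$. Hence, for all $\eta\le\eta^\dagger$,

$$\mathbb E[\mathrm{Reg}_K]\ge(1-o(1))\frac{SA}{352\Delta}\cdot\frac{\log^2K}{L_H(K)}.\tag{C.1}$$

### C.4 Large Steps

Suppose a chain state selects *stop* at each of its first $n$ visits. Let $w_j$ be the odds of *stop* after $j$ visits. These odds increase, so $\pi_j(\text{stop})\ge1/A$, and

$$w_{j+1}\ge w_j\exp\Big(\frac{\eta}{2(1+w_j)}\Big)\ge w_j+\frac{\eta}{2A}.$$

Consequently,

$$w_j\ge\frac{1+\eta j/2}{A},\qquad\sum_{j<n}\log\frac{1}{\pi_j(\text{stop})}\le\sum_{j<n}\frac1{w_j}\le A+\frac{2A}{\eta}\log\Big(1+\frac{\eta n}{2}\Big).\tag{C.2}$$

The event $E$ holds if the first $K$ visits to $x_1$ all select *stop*. The last expression in (C.2) decreases in $\eta$, so

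$$\mathbb P(E)\ge e^{-A}(1+4AK)^{-1/4}\qquad\text{for all }\eta\ge8A.\tag{C.3}$$

### C.5 Intermediate Steps

Let $\eta^\dagger\le\eta\le8A$. Call each action other than *stop* a *rival*. Set

$$\epsilon=\frac\gamma4\le\frac1{32},\qquad b_0=\log\frac1\epsilon+\frac{32A}{\gamma}\log(2AH),\qquad m=\Big\lceil\frac{4e^{Ab_0}}{\eta}\Big\rceil.$$

Then $\eta m=O(1)$. After $m$ initial stops, the rivals share a logit $\theta$ with $e^{-A\theta}=(A-1)w_m\ge\eta m/4$. Hence $\theta\le-b_0$.

**An auxiliary law.** Let $\tau$ be the first episode at whose start some chain state has had at least $m$ visits and has a rival logit above $\log\epsilon$. Define $\widetilde{\mathbb P}$ by changing action sampling in episodes $k<\tau$ as follows.

- At the first $m$ visits to each chain state, force *stop*. Call later visits *free*.
- At free visits to $x_H$, sample from $q(a)=\pi(a)\mu(a)/\bar\mu$. Here $\mu(\text{go})=1-3\Delta$, all other weights equal one, and $\bar\mu=\sum_a\pi(a)\mu(a)$.

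All other sampling is unchanged, and the logits always follow (2). Before $\tau$, rivals have total $\pi$-mass at most $\epsilon$ at a free visit. Thus $1-\epsilon\le\bar\mu\le1$, and every chain visit selects *stop* with probability at least $1-\epsilon$.

**The event $E$ is likely under this law.** At a free visit to $x_h$ before $\tau$, write the increment of a rival logit $\theta(b)$ as $\eta Y$.

If $h<H$, the mean return after any rival is at most $r_{h+1}+\epsilon$. The overall mean return is at least $r_h-\epsilon$. Therefore

$$\widetilde{\mathbb E}[Y]\le-\gamma\pi(b)/2.\tag{C.4}$$

If $h=H$, let $r(a)$ denote the terminal rewards. Since $r_H-\epsilon\ge1-2\Delta$,

$$\widetilde{\mathbb E}[Y]=\frac{\pi(b)}{\bar\mu}\Big(\mu(b)r(b)-\sum_a\pi(a)\mu(a)r(a)\Big)\le-\Delta\pi(b).\tag{C.5}$$

So (C.4) holds at every stage. Also $|Y|\le1$ and $\widetilde{\mathbb E}[Y^2]\le\pi(b)/(1-\epsilon)+\pi(b)^2\le2\pi(b)$. It follows that $\widetilde{\mathbb E}[e^{\gamma Y/4}]\le1$.

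Thus $\exp(\gamma\theta(b)/(4\eta))$, started after the forced visits and stopped at $\tau$, is a supermartingale. Since $\eta\le8A$, Ville's inequality and the choice of $b_0$ bound the probability that this logit exceeds $\log\epsilon$ by $1/(2AH)$. A union bound gives

$$\widetilde{\mathbb P}(E)\ge\widetilde{\mathbb P}(\tau=\infty)\ge1/2.\tag{C.6}$$

**The last action is rarely sampled.** Count only episodes with $k\le K$ and $k<\tau$. Under $\widetilde{\mathbb P}$, define:

- $n_h$, the expected number of visits to $x_h$;
- $\alpha_h(b)$, the expected sum of $\pi(b)$ over its free visits;
- $\chi_h\le\eta n_h$, the expected sum of $\eta/Z$ over all its visits.

For $h<H$, we have $n_{h+1}=\alpha_h(\text{go})$. By convexity, every update satisfies

$$X_{j+1}(b)\le X_j(b)e^{\eta\pi_j(b)}\le X_j(b)+\frac{e^\eta-1}{Z_j}\le X_j(b)+e^{8A}\frac{\eta}{Z_j}.$$

By Jensen's inequality, the expected final value of $-\theta(x_h,b)$ is at most $\log(1+e^{8A}\chi_h)$. Forced visits only lower rival logits. Hence (C.4) and (C.5) give

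$$\frac\gamma2\eta\,\alpha_h(b)\le\log(1+e^{8A}\chi_h),\qquad\Delta\eta\,\alpha_H(b)\le\log(1+e^{8A}\chi_H).\tag{C.7}$$

Starting from $\eta n_1\le8AK$ and iterating (C.7), we get

$$\eta n_H=O(\log^{\circ(H-1)}K),\qquad\eta\,\alpha_H(b)=O(L_H(K)).$$

Now use (3), the bound $\omega\le1-\pi(\text{stop})$, and Hölder's inequality:

$$\chi_H\le(\eta n_H)^{1/A}\Big(\eta m+\eta\sum_b\alpha_H(b)\Big)^{1-1/A}=O\Big(\big(\log^{\circ(H-1)}K\big)^{1/A}L_H(K)\Big).$$

Substituting this back into (C.7) yields

$$\Delta\eta\,\alpha_H(\text{go})\le\big(1/A+o(1)\big)L_H(K).\tag{C.8}$$

**Change of measure.** Let $\mathrm{KL}$ be the divergence of $\widetilde{\mathbb P}$ from $\mathbb P$ over the first $K$ episodes. We evaluate it by the chain rule. By (C.2), the forced visits contribute $O(1/\eta)$. A free visit to $x_H$ contributes at most its chi-squared divergence,

$$\frac{\operatorname{Var}_\pi(\mu)}{\bar\mu^2}\le\frac{9\Delta^2\pi(\text{go})}{(1-\epsilon)^2}\le10\Delta^2\pi(\text{go}).$$

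By (C.8) and $\eta\ge\eta^\dagger$, for all large $K$,

$$\mathrm{KL}\le(10+o(1))\frac{\Delta L_H(K)}{A\eta}\le\frac14\log K.$$

Data processing applied to $\mathbf 1_E$ gives $\mathrm{KL}\ge\widetilde{\mathbb P}(E)\log(1/\mathbb P(E))-\log2$. Together with (C.6), this proves

$$\mathbb P(E)\ge\frac{1}{4\sqrt K}.\tag{C.9}$$

*Proof of Theorem 5.2.* By (C.3), inequality (C.9) also holds for all $\eta\ge8A$ when $K$ is large. Every $\eta\ge\eta^\dagger$ therefore has expected regret at least $\Delta\sqrt K/(8A)$. This eventually exceeds the bound (C.1), which covers all smaller steps. ∎

## D Related Work

**Regret guarantees in MDPs.** The closest work is Anonymous (2026). We adopt its inverse coordinates, local clock, linear logit potential and backward readiness argument. Robertson et al. (2025) used backward induction earlier to prove almost sure convergence, including with ties. The first-deviation bound in Lemma 4.1 and the recovery estimate in Lemma B.2 replace the geometric weights, probability floor and mean-flow tracking of Anonymous (2026). Algorithms with explicit optimism attain logarithmic regret (Simchowitz & Jamieson, 2019), whereas our results characterize unmodified REINFORCE.

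**Regret control in bandits.** Splitting regret into logit drift and a squared error probability is due to Baudry et al. (2025). They also show that safe constant steps must scale as $O(1/A)$. Lattimore (2026a; 2026b) uses optimal-logit potentials and moments of $e^{-\theta}$. Jia & Ouyang (2026) combine such estimates with a product Lyapunov function to obtain logarithmic regret at steps of order $\Delta/A$, for a unique optimal arm. Formally setting $H=1$ in our rate recovers that dependence on $K$. Mei et al. (2023) bound the decay of softmax probabilities, a precursor of Lemma 4.2.

**Slow convergence and lower bounds.** Li et al. (2023) identified the recursive suppression of optimal actions. Our chain and the odds calculations in Appendices C.3 and C.4 adapt those of Anonymous (2026, Appendix E), which also uses an auxiliary law. The change of measure follows Lai & Robbins (1985), in the data-processing form of Garivier et al. (2019).

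## E Limitations and Open Directions

**Size of the budget.** The leading term dominates the additive term in Theorem 3.1 only when $K$ is extremely large. The tower delay of Anonymous (2026, Theorem 5.1) shows that a very large transient cost is unavoidable at small steps.

**Constants and ties.** We have not optimized the universal constants $64$ and $1/352$. When $I_\star<I^\star$, Theorem 5.1 bounds the leading coefficient without identifying it.

**Scope.** The results assume tabular logits, zero initialization, nonnegative bounded rewards, and one step size per run. In particular, Theorem 5.2 does not restrict time-varying or state-dependent steps.
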